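\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Stability Theorem \\ for the Regularized Mixed Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Yudin et al.\ that the regularized mixed Newton method is strictly stable exactly at the non-degenerate minima of the objective and has repulsive directions exactly at its saddle points. Both equivalences follow from one formula: the spectral radius of the linearized iteration is one minus the least value of the quadratic Taylor term of the objective on a suitable unit sphere. The formula is obtained by comparing a Rayleigh quotient at the vectors $v$ and $iv$.
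\end{abstract}

\section{Introduction}

In this paper, we simplify the local analysis of the regularized mixed Newton method (RMNM). The mixed Newton method (MNM) is due to Bakhurin et al.~\cite{Bakhurin2024}, and its version with an arbitrary regularizer was analyzed by Yudin et al.~\cite{Yudin2024}. We first describe the method, the theorem, and the existing proofs.

Let $g_0,\dots,g_{m-1}$ be holomorphic on a domain in $\mathbb C^n$. To minimize
\[ f(z) = \sum_{j=0}^{m-1} |g_j(z)|^2,
\]
the RMNM fixes a Hermitian matrix $P \succ 0$ and performs the steps
\begin{equation} \label{RMNM}
z^{k+1} = z^k - \left( \frac{\partial^2 f(z^k)}{\partial\bar z\partial z} + P \right)^{-1} \frac{\partial f(z^k)}{\partial\bar z},
\end{equation}
written in terms of Wirtinger derivatives. The MNM corresponds to $P = 0$.

A critical point $\hat z$ of $f$ is a fixed point of~\eqref{RMNM}. Let $L$ be the derivative of the iteration map at $\hat z$, an $\mathbb R$-linear operator on $\mathbb C^n \cong \mathbb R^{2n}$, and let $\rho$ be its spectral radius. We use the terminology of~\cite{Yudin2024}. The iteration is \emph{strictly stable} at $\hat z$ if all eigenvalues of $L$ lie in the open unit disc, i.e., $\rho < 1$. It has \emph{repulsive directions} if some eigenvalue lies outside the closed unit disc, i.e., $\rho > 1$. A \emph{saddle point} is a critical point where the real Hessian of $f$ has eigenvalues of both signs. The main result of~\cite{Yudin2024}, Theorem~2 there, reads as follows.

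\begin{theorem} \label{thm:main}
Let $P \succ 0$, and let $\hat z$ be a critical point of $f$.
\begin{itemize}
\item[(a)] The RMNM is strictly stable at $\hat z$ if and only if $\hat z$ is a local minimum with positive definite Hessian.
\item[(b)] The RMNM has repulsive directions at $\hat z$ if and only if $\hat z$ is a saddle point.
\item[(c)] The point $\hat z$ is not a local maximum, apart from the trivial case where $f$ is constant near $\hat z$.
\end{itemize}
\end{theorem}

Neither the real nor the mixed Hessian is assumed to be invertible. The main difficulty is to show that the method does not overshoot a minimum, that is, that $L$ has no eigenvalue $\leq -1$ there. For the analogous method in real variables this fails, see Example~\ref{ex:real}.

For $P = 0$, the proof in~\cite[Section~2]{Bakhurin2024} uses a Cholesky factorization of the mixed Hessian and a Takagi factorization of a complex symmetric matrix. For $P \succ 0$, the proof in~\cite[Section~2]{Yudin2024} represents the Hessian and $L$ by complex $2n \times 2n$ block matrices. Using a matrix square root, it transforms the first by a congruence and the second by a similarity. It then excludes overshooting by a chain of singular value estimates on the blocks, involving further square roots. These estimates are given for a positive definite Hessian, and (c) is shown in the sense that the Hessian is not negative definite.

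\medskip

Our proof needs no block matrices, square roots, factorizations or singular values, and it treats minima, saddle points and singular Hessians together. For (a) and (b) it uses only Taylor's formula and the fact that a self-adjoint operator on a Euclidean space has spectral radius $\max_{\|v\| = 1}|\langle v,Lv \rangle|$.

The linearization, which we derive again, and the idea of scaling by the (regularized) mixed Hessian come from~\cite{Bakhurin2024,Yudin2024}. The sign change of a complex quadratic form under $v \mapsto iv$ is a classical device, familiar from the Andreotti--Frankel proof of the Lefschetz hyperplane theorem~\cite{AF1959}, \cite[\S 7]{Milnor1963}. Our contribution is to apply it to the Rayleigh quotient of $L$, which replaces the matrix estimates by an exact formula for $\rho$. For $P = 0$ this formula is implicit in~\cite[Lemmas~2.2 and~2.3]{Bakhurin2024}.

\section{Stability of the regularized method} \label{sec:proof}

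This section contains the entire proof of Theorem~\ref{thm:main}. With all derivatives taken at $\hat z$, put
\[ B = \frac{\partial^2 f}{\partial\bar z\partial z} = \sum_{j=0}^{m-1} \overline{g_j'}(g_j')^\top \succeq 0, \qquad A = \frac{\partial^2 f}{\partial\bar z^2} = A^\top.
\]
We shall only need that $P \succeq 0$ and $B + P \succ 0$. Since $f$ is real and $\hat z$ is critical, Taylor's formula gives
\begin{gather*}
f(\hat z + v) = f(\hat z) + q(v) + O(\|v\|^3), \qquad q(v) = v^*Bv + \re(v^*A\bar v), \\
\frac{\partial f(\hat z + v)}{\partial\bar z} = Bv + A\bar v + O(\|v\|^2).
\end{gather*}
Thus $2q$ is the quadratic form of the real Hessian. At $\hat z + v$ the inverse matrix in~\eqref{RMNM} equals $(B+P)^{-1} + O(\|v\|)$, so
\[ Lv = v - (B+P)^{-1}(Bv + A\bar v) = (B+P)^{-1}(Pv - A\bar v).
\]

Equip $\mathbb C^n$ with the real scalar product $\langle u,v \rangle = \re(u^*(B+P)v)$, and let $\|\cdot\|$ be the associated norm. Then
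\[ \langle u,Lv \rangle = \re(u^*Pv) - \re(u^*A\bar v), \qquad \langle v,Lv \rangle = \|v\|^2 - q(v).
\]
The first expression is symmetric in $u,v$, because $P = P^*$ and $A = A^\top$. Hence $L$ is self-adjoint.

Now replace $v$ by $iv$. This preserves $v^*Pv$, $v^*Bv$ and $\|v\|$, and changes the sign of $v^*A\bar v$. Therefore
\begin{align}
\langle v,Lv \rangle + \langle iv,L(iv) \rangle &= 2v^*Pv \geq 0, \label{rotL} \\
q(v) + q(iv) &= 2v^*Bv \geq 0. \label{rotq}
\end{align}
By~\eqref{rotL}, each negative value of $\langle v,Lv \rangle$ on the unit sphere is accompanied by a positive value of at least the same modulus. Consequently
\begin{equation} \label{radius}
\rho = \max_{\|v\| = 1} |\langle v,Lv \rangle| = \max_{\|v\| = 1} \langle v,Lv \rangle = 1 - \min_{\|v\| = 1} q(v).
\end{equation}

So $\rho < 1$ if and only if $q$ is positive definite, in which case $\hat z$ is a local minimum. This is (a). Likewise, $\rho > 1$ if and only if $q$ takes a negative value. By~\eqref{rotq}, this happens if and only if $q$ takes values of both signs. This is (b).

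Relation~\eqref{rotq} also shows that the Hessian is never negative definite. To exclude degenerate maxima as well, suppose that $f \leq f(\hat z)$ on a small ball $U$ centered at $\hat z$. The mean value of the holomorphic function $g_j$ over $U$ is $g_j(\hat z)$, whence
\[ \sum_{j=0}^{m-1} \int_U |g_j - g_j(\hat z)|^2 = \int_U \bigl(f - f(\hat z)\bigr) \leq 0.
\]
Then all $g_j$, and with them $f$, are constant on $U$. This is (c).

We have thus proved Theorem~\ref{thm:main}, in the following more precise form.

\begin{theorem} \label{thm:radius}
Let $\hat z$ be a critical point of $f$, and let $P \succeq 0$ satisfy $B + P \succ 0$, as every $P \succ 0$ does. Then the linearization of~\eqref{RMNM} at $\hat z$ has spectral radius
\[ \rho = 1 - \min_{v \neq 0} \frac{q(v)}{v^*(B+P)v},
\]
and assertions (a), (b), (c) of Theorem~\ref{thm:main} hold.
\end{theorem}

\section{Behavior of the nonlinear iterates}

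Assertions (a) and (b) concern the operator $L$. For completeness, in this section we deduce attraction and repulsion for the iterates themselves. The arguments are the standard ones of linearized stability theory, cf.~\cite[Section~10.1]{OR1970} and~\cite[Section~5.1]{Henry1981}.

Write $\delta_k = z^k - \hat z$. The iteration map is smooth near $\hat z$, so there are $C,r > 0$ such that
\[ \|\delta_{k+1} - L\delta_k\| \leq C\|\delta_k\|^2 \qquad \text{whenever } \|\delta_k\| \leq r.
\]
Being self-adjoint, $L$ has operator norm $\rho$. If $\rho < \sigma < 1$ and $\|\delta_0\| \leq \min\{r,(\sigma - \rho)/C\}$, then induction gives $\|\delta_k\| \leq \sigma^k\|\delta_0\|$. A minimum with positive definite Hessian therefore attracts all nearby initial points, at least linearly.

Let now $\rho > 1$, and let $v$ minimize $q$ on the unit sphere. By~\eqref{radius}, $v$ maximizes the Rayleigh quotient of $L$, and $Lv = \rho v$. Put
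\[ K = \frac{4C}{\rho^2 - \rho}, \qquad \tau = \min\left\{ \frac r2, \frac{1}{2\rho K} \right\}.
\]
Start at $\delta_0 = \varepsilon v$ with $0 < \varepsilon \leq \tau$, set $t_k = \varepsilon\rho^k$, and let $N$ be the first index with $t_N > \tau$. We claim that $\|\delta_k - t_kv\| \leq Kt_k^2$ for all $k \leq N$. This is clear for $k = 0$. If it holds for some $k < N$, then $\|\delta_k\| \leq 2t_k \leq r$, and
\[ \|\delta_{k+1} - t_{k+1}v\| \leq \rho Kt_k^2 + 4Ct_k^2 = Kt_{k+1}^2,
\]
which proves the claim. Since $Kt_N \leq K\rho\tau \leq \frac12$, we get $\|\delta_N\| \geq t_N/2 > \tau/2$. Hence there are initial points arbitrarily close to a saddle point whose iterates leave a fixed neighborhood of it.

\section{Examples}

The following examples show the role of the complex structure and of the conditions on the Hessian. In both of them $n = 1$, $\hat z = 0$, and $P = p > 0$.

\begin{example} \label{ex:real}
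Let $f(z) = |z|^2 + |z^2 + a|^2$ with $a \geq 0$, the complex version of a familiar example for the Gauss--Newton method, cf.~\cite{DS2000}. Here $B = 1$, $A = 2a$, and
\[ q(x + iy) = (1 + 2a)x^2 + (1 - 2a)y^2, \qquad L(x + iy) = \frac{p - 2a}{1 + p}\,x + i\,\frac{p + 2a}{1 + p}\,y.
\]
The iteration preserves the real line, on which the origin is a non-degenerate minimum. For $a > p + \frac12$ this minimum is repelling, because the eigenvalue in the real direction is less than $-1$. As~\eqref{rotL} requires, the eigenvalue in the imaginary direction then exceeds $1$, and in $\mathbb C$ the origin is a saddle point.
\end{example}

\begin{example}
For both $f(z) = |z^2|^2$ and $f(z) = |1 + z^3|^2$ we have $A = B = 0$, so $L$ is the identity. The origin is a strict minimum of the first function and is not an extremum of the second. Hence the conditions on the Hessian in (a) and in the definition of a saddle point cannot be replaced by their topological counterparts.
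\end{example}

\section{Conclusions}

In this work we derived the stability theorem for the RMNM from formula~\eqref{radius}. The reason behind the theorem is that an overshooting direction $v$ forces the objective to have negative curvature in the direction $iv$, which is impossible at a minimum.

The formula covers the regularized and the unregularized method at once and gives the exact contraction factor of the linearized iteration. It also shows that $\rho = 1$ precisely when the Hessian is positive semi-definite and singular. At such points the linearization does not determine the behavior of the iterates, and neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:radius} makes a claim about their convergence.

\end{document}
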